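# Gauss-Newton can miss the features that gradient descent learns: an overlap gap for wide sigmoidal networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments suggest that the Gauss-Newton (GN) method learns good features when its step size and initial weights are small. We prove that this can fail even for a noiseless single-neuron teacher. We study mean-field one-hidden layer networks with an odd sigmoidal activation, Gaussian hidden weights and initial output weights of equal magnitude. They are trained on $N$ Gaussian inputs in dimension $d\to\infty$, with $N/d$, the initialization scales and the number of iterations held fixed. For all sufficiently small dampings and step sizes, GN fits the training data to any prescribed accuracy, at a rate independent of the conditioning. Yet when $N/d$ is large, its neurons have average alignment $O(\sqrt{d/N})$ with the teacher, and its test error never beats the best linear predictor by more than $O(d/N)$. The constants do not depend on the initialization scales. For tanh with small initial hidden weights, or erf with any, gradient descent from the same initialization learns a single-neuron teacher to any accuracy once $N/d$ is large. The cause is a gap in the possible alignments, which small steps can cross only while the training predictions are almost linear.

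## 1 Introduction

Gauss-Newton (GN) methods reduce all components of the training residual at the same rate. This is their main advantage over gradient descent (GD), which fits the leading eigendirections of the Neural Tangent Kernel (NTK) long before the others. In an over-parameterized network, however, the optimizer also selects the interpolating solution, so faster training may cost generalization.

Arbel, Menegaux and Wolinski [1] raised this question for one-hidden layer networks in the mean-field scaling, where features can be learned. They proved a conditioning-free rate for the GN flow started from an almost optimal linear layer. In student/teacher experiments, they found that small steps and small initial weights make GN learn the teacher's features before the loss decreases, a phenomenon they call *hidden learning*. They described a trade-off between speed and generalization and left its analysis open. In their experiments the trade-off is governed by the step size, so one may hope that it disappears for small steps.

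We show that the conditioning-free dynamics can itself prevent feature learning.

**Contributions.** We consider full-batch training on Gaussian inputs with noiseless labels. The activation is an odd sigmoid, and the output weights have equal magnitude at initialization. We let $d\to\infty$ with $N/d$ and all hyper-parameters fixed, including the number of iterations. GN is run with a sufficiently small positive damping and a sufficiently small step.

1. **GN converges from a random initialization** (Proposition 1). The discrete algorithm reaches any prescribed training error at the conditioning-free rate. The linear layer need not be pre-fitted, and the weights need not stay near their initial values.

2. **GN does not learn the features** (Theorem 1). For large $N/d$ and any fixed initialization scales, the average alignment with the teacher is at most $C\sqrt{d/N}$. The test error is at least that of the best linear predictor minus $Cd/N$.

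3. **GD does learn them** (Theorem 2). For a single-neuron teacher, GD from the same initialization reaches an arbitrarily small test error when $N/d$ is large. This holds for tanh with small initial hidden weights and for erf at all scales.

4. **The obstruction is general** (Proposition 3). It applies to every small-step method that preconditions the residual by a bounded, non-negative, continuous function of the NTK. To align its neurons, such a method must pass through an iterate whose training predictions are almost linear.

## 2 Related work

**Convergence of Gauss-Newton methods.** The global guarantees for over-parameterized networks in [8, 9, 19] hold in the kernel regime. The guarantee of [1] allows the mean-field scaling, but concerns continuous time and requires a small initial residual. These proofs bound the smallest NTK eigenvalue along the trajectory. Ours needs no such bound.

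**Generalization of preconditioned methods.** Amari et al. [3] compare preconditioners in linear and kernel regression. Wadia et al. [18] relate second-order methods to the loss of information caused by whitening. Buffelli et al. [7] and Jiang et al. [14] observe that GN can generalize poorly and attribute this to lazy training. We know of no earlier proof that small-step, full-batch GN fails at all fixed initialization scales on a problem that GD solves by learning features.

**High-dimensional dynamics.** When $N\asymp d$, rotation-invariant kernel methods cannot beat the best affine predictor, which makes it the usual benchmark for feature learning [4, 12].

Closest to our work is that of Montanari and Urbani [16], who also initialize all output weights at one value. Using non-rigorous dynamical mean-field theory, they predict that gradient flow on noisy labels first learns the features and later unlearns them, as its output weights grow in order to interpolate. The picture of large output weights paired with small alignment is theirs; see [13] for a related analysis of stochastic gradient descent. We prove that GN is confined to small alignment from the start, without label noise.

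Self-averaging of first-order methods is known in much more precise forms [10]. The reduction of GD to a low-dimensional ODE follows [2, 5], and the initial learning phase in Theorem 2 is close to results of [5, 16]. The idea that a gap in overlaps obstructs stable algorithms comes from random optimization [11].

## 3 Setup and preliminaries

### 3.1 Student/teacher regression with wide one-hidden layer networks

Fix $\delta\in(0,1]$ and let $N=\lceil d/\delta^2\rceil$. The inputs $x_1,\dots,x_N$ are i.i.d. $\mathcal N(0,I_d)$ and form the rows of $X$. The labels are $y_i=f^\star(x_i)$. We make two assumptions throughout.

**(A) (Activation)** The function $\gamma$ is odd, non-decreasing and $C^2$. It satisfies $|\gamma|\le1$ and $\gamma'(0)>0$, and $\gamma'$ and $\gamma''$ are bounded.

**(B) (Teacher)** We have $f^\star(x)=g(z)$ with $z=\Theta^\top x$, where $\Theta\in\mathbb R^{d\times p}$ has orthonormal columns. The function $g:\mathbb R^p\to\mathbb R$ is bounded, Lipschitz, non-zero and independent of $d$.

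Set
$$\beta=\mathbb E[g(z)z],\qquad \psi(z)=g(z)-\beta\cdot z,\qquad R_{\rm lin}=\mathbb E[\psi^2].$$
Then $R_{\rm lin}>0$ is the test error of the best linear predictor.

We equip $\mathbb R^N$ with $\langle a,a'\rangle=\frac1N\sum_i a_ia_i'$ and the associated norm $\|\cdot\|$. Inside these brackets, a function of $x$ stands for its values on the training set. In particular, $\langle a,z\rangle\in\mathbb R^p$. Euclidean norms on $\mathbb R^d$ and $\mathbb R^p$ are written $|\cdot|$.

**Finite and infinite width.** The student is
$$f_w(x)=\int v(c)\,\gamma(u(c)\cdot x)\,d\mu(c),\qquad w=(v,u),\qquad \|w\|^2=\int (v^2+|u|^2)\,d\mu .$$
For width $M=\infty$, we take $\mu=\mathcal N(0,I_d)$. For finite width, $\mu$ is the empirical measure of $M$ samples from $\mathcal N(0,I_d)$, independent of each other and of $X$. Any $M\in[\log d,\infty]$ is allowed.

**Initialization.** For scales $\sigma,\tau>0$, we set
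$$v_0(c)=\sigma,\qquad u_0(c)=\tau c/\sqrt d .$$
Since $\gamma$ is odd, this is equivalent to drawing the output weights as $\pm\sigma$ with random signs.

**Performance metrics.** Let $F_w\in\mathbb R^N$ be the vector of training predictions. The training error, test error and *alignment* of a neuron are
$$\mathcal L(w)=\|F_w-y\|^2,\qquad \mathcal R(w)=\mathbb E(f_w-f^\star)^2,\qquad \omega(u)=|\Theta^\top u|/|u|,$$
with $\omega(0)=0$. We also write $\kappa(u)=\min(1,|u|)$.

The phrase "with high probability" (w.h.p.) means with probability tending to one as $d\to\infty$, with $\delta$ and all hyper-parameters fixed.

### 3.2 Gauss-Newton and other spectral methods

The Jacobian of $w\mapsto F_w$ and its adjoint are
$$J_w(\dot v,\dot u)=\int\big[\dot v\,\gamma(Xu)+v\,\gamma'(Xu)\odot X\dot u\big]d\mu,\qquad J_w^*a=\Big(\langle\gamma(Xu),a\rangle,\ \tfrac vN X^\top(\gamma'(Xu)\odot a)\Big),\tag{1}$$
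where $\odot$ is the entrywise product. The NTK is $A_w=J_wJ_w^*$. A subscript $k$ denotes evaluation at $w_k$.

A *spectral method with bound $Q$* and step $\lambda\in(0,1]$ is an iteration
$$w_{k+1}=w_k+\lambda J_k^*\,q_k(A_k)\,(y-F_k),\tag{2}$$
where each $q_k:[0,\infty)\to[0,Q]$ is continuous, deterministic and independent of $d$.

**(GD)** is the choice $q_k=1$.

**(GN)** with damping $\varepsilon>0$ is the choice $q_k(t)=1/(t+\varepsilon)$. Up to a rescaling of $\lambda$ and $\varepsilon$, this is the update of [1] with a constant damping.

## 4 Convergence analysis

On a linear model started at zero, undamped GN produces the predictions $s_ky$, where
$$s_k=1-(1-\lambda)^k .$$
Our first result shows that the network follows this segment with a small *relative* error, after a short period during which it hardly moves.

**Proposition 1.** *Fix $\delta\in(0,1]$, $\sigma,\tau,\eta>0$ and $T\ge1$. For every sufficiently small $\varepsilon>0$, there are $t_0\in(0,1]$ and $\lambda_0>0$ with the following property. If $\lambda\le\lambda_0$ and $k_0=\lfloor t_0/\lambda\rfloor$, then $s_{k_0}\ge t_0/4$, and w.h.p. GN satisfies*
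$$\|F_k-s_ky\|\le\eta\max(s_k,s_{k_0})\quad(k\le T/\lambda),\qquad\|w_k-w_0\|\le\eta\quad(k\le k_0).$$

The proof is in Appendix B.2.

**Remark 1.** The network is linear in its output weights, so $F_w=J_w(v,0)$. Once the predictions point towards $y$, the labels are therefore close to the range of the Jacobian, whatever happens to the rest of the NTK spectrum. The proof exploits this through the quantity $(\|F_k-s_ky\|^2+\varepsilon\|v_k\|^2)/s_k^2$.

## 5 Generalization analysis

### 5.1 An overlap gap

A neuron with alignment $\omega$ has population correlation of order $\omega$ with $z$, and of order at most $\omega^3$ with $\psi$. Overfitting can change either correlation by order $\delta$. If its empirical correlation with $\psi$ is comparable to that with $z$, then $\omega\lesssim\omega^3+\delta$. This excludes intermediate values of $\omega$.

**Proposition 2.** *There is $C_0\ge1$, depending only on $\gamma$ and $g$, such that the following holds w.h.p. For all $\theta\in(0,1]$, every $u\ne0$ with $|\langle\gamma(Xu),\psi\rangle|\ge\theta\,|\langle\gamma(Xu),z\rangle|$ satisfies*
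$$\omega(u)\le C_0\delta/\theta\quad\text{(low phase)}\qquad\text{or}\qquad\kappa(u)\,\omega(u)^2\ge\theta/C_0\quad\text{(high phase)}.$$

An arbitrary network could avoid this gap by giving different tasks to different neurons. We show that the iterates of (2) cannot: almost every neuron reproduces, by itself, the correlations of the whole network with $z$ and $\psi$.

For $\nu>0$, call a vector $F\in\mathbb R^N$ *$(\theta,\nu)$-nonlinear* if
$$|\langle F,\psi\rangle|\ge\theta\,|\langle F,z\rangle|+\nu .$$

**Proposition 3.** *Fix $\sigma,\tau,\nu,Q,T>0$, and let $\theta\in(0,1]$ satisfy $\theta^3\ge4C_0^3\delta^2$. There is $\lambda_0>0$ such that the following holds w.h.p. for any spectral method with bound $Q$ and step $\lambda\le\lambda_0$.*

*There is a set $\mathcal T$ of neurons with $\mu(\mathcal T)=1-o(1)$. On any interval of iterations in $[0,T/\lambda]$ throughout which $F_k$ is $(\theta,\nu)$-nonlinear, each neuron of $\mathcal T$ either stays in the low phase or stays in the high phase.*

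These propositions are proved in Appendices B.3 and B.4. One may take $\theta$ of order $(d/N)^{1/3}$. Crossing the gap thus requires an iterate at which the nonlinear part of the labels is essentially unfitted.

### 5.2 Gauss-Newton stays below the gap

By Proposition 1, the predictions of GN are as nonlinear as the labels before its neurons have moved appreciably. This leads to our main result.

**Theorem 1.** *Under (A) and (B), there are $C,\delta_0>0$, depending only on $\gamma$ and $g$, with the following property. Fix $\delta\le\delta_0$ and any $\sigma,\tau,\eta>0$. There is $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$, every $T<\infty$ and every sufficiently small $\lambda$, GN satisfies w.h.p., for all $k\le T/\lambda$,*
$$\|F_k-y\|\le(1-\lambda)^k\|y\|+\eta,\tag{3}$$
$$\int\omega(u_k)\,d\mu\le C\delta,\tag{4}$$
$$\mathcal R(w_k)\ge R_{\rm lin}-C\delta^2.\tag{5}$$
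*Moreover:*

1. *For any fixed $B$, the bound (5) holds simultaneously for all networks $(\tilde v,u_k)$ with $\|\tilde v\|\le B$.*
2. *There is $T_1=T_1(g,\eta)$ such that $\int|v_k|\,d\mu\ge1/(C\delta)$ whenever $T_1\le\lambda k\le T$.*
3. *All of this remains true if GN is replaced, from iteration $\lfloor T_1/\lambda\rfloor$ on, by any spectral method with a fixed bound $Q$.*

The proof is in Appendix B.5.

**Remark 2.** By (4) and item 1, there is no hidden learning. The neurons do not align, and re-fitting the linear layer with any fixed positive ridge penalty does not help. Item 1 does not cover the unregularized re-fit used in [1]. By item 2, the failure is not due to the weights staying near initialization: however small they start, the output weights grow to order at least $\sqrt{N/d}$.

### 5.3 Gradient descent crosses the gap

For the comparison we take a well-specified teacher with one neuron.

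**(C) (Single neuron)** We have $p=1$ and $g(z)=a_\star\gamma(b_\star z)$ with $a_\star,b_\star>0$. The function $H(t)=t\gamma'(t)/\gamma(t)$ is strictly decreasing on $(0,\infty)$.

The condition on $H$ holds for tanh, where $H(t)=2t/\sinh 2t$. It also holds for $\gamma(t)=\operatorname{erf}(t/\sqrt2)$, where $1/H(t)=\int_0^1e^{(1-s^2)t^2/2}ds$.

**Theorem 2.** *Assume (A) and (C), and fix $\sigma,\eta>0$. Let $\tau>0$ be sufficiently small, or arbitrary if $\gamma(t)=\operatorname{erf}(t/\sqrt2)$. There are $T_2,\delta_1>0$ such that, for every $\delta\le\delta_1$, every $T>T_2$ and every sufficiently small $\lambda$, GD satisfies w.h.p.*
$$\mathcal L(w_k)\le\eta\quad\text{and}\quad\mathcal R(w_k)\le\eta\qquad\text{whenever }T_2\le\lambda k\le T .$$
*This remains true if GD is replaced, from iteration $\lfloor T_2/\lambda\rfloor$ on, by any spectral method with a fixed bound $Q$.*

The proof is in Appendix B.6.

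**Comparison of the two methods.** In the setting of Theorem 2, take $N/d$ large and run both methods on the same data from the same weights. Both reach training error $\eta$. The test error is at most $\eta$ for GD and at least $R_{\rm lin}-\eta$ for GN. The outcome is decided by the method used first: GD followed by GN generalizes, while GN followed by GD does not.

## 6 Conclusion

In the model studied here, the uneven speed of gradient descent is what allows it to learn. It fits the linear part of the labels first and aligns its neurons while doing so. Gauss-Newton fits the nonlinear part from the beginning, and its neurons remain below the gap. Neither a smaller step nor a smaller fixed initialization scale changes this, but a GD warm-up does.

The results do not cover an exactly zero damping, or hyper-parameters and iteration counts that vary with $d$. We have not optimized the thresholds on damping and step size. The lower bound relies on the odd activation and on the equal magnitude of the initial output weights, so it does not contradict the experiments of [1], which use ReLU and SiLU students with zero initial output weights. It remains open whether the trap persists for Gaussian output weights, and how large $N$ must be for GN to escape it.

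## A Background: probabilistic tools

We use the following standard facts. Here $P_N$ and $P$ denote the empirical and population means.

**Gaussian concentration** [6]. If $h$ is a $B$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}h\le B^2$ and $\mathbb P(|h-\mathbb Eh|>t)\le2e^{-t^2/2B^2}$. Also, w.h.p.,
$$\|X\|_{op}\le3\sqrt N,\qquad\max_{i,j}|x_i\cdot x_j-d\,1_{i=j}|\le d^{0.6}.\tag{6}$$
On this event, $\|Xu\|\le3|u|$ and $|X^\top a|/N\le3\|a\|$.

**Hermite polynomials.** Let $h_j$ be the orthonormal Hermite polynomials. If $\xi,\xi'$ are jointly Gaussian and standard with correlation $t$, then $\mathbb E[h_j(\xi)\mid\xi']=t^jh_j(\xi')$.

**Contraction** [15, Theorem 4.12]. For $1$-Lipschitz functions $\varphi_i$ vanishing at $0$, independent uniform signs $\epsilon_i$ and a bounded set $S\subset\mathbb R^N$,
$$\mathbb E\sup_{t\in S}\Big|\sum_i\epsilon_i\varphi_i(t_i)\Big|\le2\,\mathbb E\sup_{t\in S}\Big|\sum_i\epsilon_it_i\Big|.$$

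**VC classes** [17, Theorems 2.6.4 and 2.14.1]. If a class of $\pm1$-valued functions $h$ has VC dimension $n\geq1$ and $\phi\in L^2$, then $\mathbb E\sup_h|(P_N-P)(\phi h)|\le C\|\phi\|_{L^2}\sqrt{n/N}$ for a universal $C$. Signs of affine functions on $\mathbb R^d$, and products of two such signs, form classes of VC dimension $O(d)$. We apply this through the representation
$$\gamma(t)=\int\operatorname{sign}(t-b)\,\tfrac12\gamma'(b)\,db,\qquad\int\tfrac12\gamma'\le1.\tag{7}$$

**Efron-Stein** [6]. If all functions $f$ in a class satisfy $|f|\le|\phi|$, then $\sup_f|(P_N-P)f|$ has variance at most $2\|\phi\|_{L^2}^2/N$.

## B Proofs

**Notations.** We write $r_k=y-F_k$. Constants may change from line to line, and none depends on $d$ or $\lambda$.

- $C$ depends only on $\gamma$ and $g$.
- $D$ may also depend on $\sigma,\tau,Q,T$, but not on $\delta$.
- $L$ may depend on $\gamma,g,\sigma,\tau,\delta$, but not on $\varepsilon$.

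For random quantities, $o(1)$ means convergence to zero in probability.

### B.1 A priori bounds

**Lemma 1.** *On the event (6), every spectral method satisfies the following for $k\le T/\lambda$.*

*(a) For all $c$, $|v_k(c)|\le D$ and $|w_{k+1}(c)-w_k(c)|\le D\lambda$. Also $\|F_k\|_\infty\le D$, $\|A_k\|_{op}\le D$ and $\|F_{k+1}-F_k\|\le D\lambda$.*

*(b) For all $a\in\mathbb R^N$, $|\langle a,F_{k+1}-F_k-\lambda A_kq_k(A_k)r_k\rangle|\le D\lambda^2\|a\|_\infty$.*

*(c) For $k\le k'\le T/\lambda$, $\mathcal L(w_{k'})\le\mathcal L(w_k)+D\lambda$.*

*Proof.* Let $B_k=\|g\|_\infty+\sup_c|v_k(c)|$, so that $\|r_k\|_\infty\le B_k$. By (1), $B_{k+1}\le(1+\lambda Q)B_k$, and hence $B_k\le D$. The rest of (a) follows from (1), (6) and the boundedness of $\gamma'$.

Let $(\dot v,\dot u)=w_{k+1}-w_k$. By Taylor's formula, the $i$-th entry of the remainder in (b) is at most
$$C\int\big(|\dot v|\,|x_i\cdot\dot u|+|v_k|\,(x_i\cdot\dot u)^2\big)d\mu$$
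in absolute value. The average of this bound over $i$ is at most $D\lambda^2$, which gives (b).

Taking $a=r_k$ yields $\mathcal L(w_{k+1})\le\mathcal L(w_k)-2\lambda\langle r_k,A_kq_k(A_k)r_k\rangle+D\lambda^2$. Since $q_k\ge0$, summing proves (c). ∎

### B.2 Convergence: proof of Proposition 1

We first construct an approximate preimage of the labels.

**Lemma 2.** *We have $\|F_0\|=o(1)$. Moreover, w.h.p. there is $\xi^\star$ with $\|\xi^\star\|\le L$ such that, uniformly in $w$,*
$$\|J_w\xi^\star-y\|\le L\|w-w_0\|+o(1).$$

*Proof.* By oddness, $\mathbb E\|F_0\|^2\le\sigma^2/M$.

Condition on a matrix $X$ satisfying (6), and let $\mathbb E_c$ denote expectation over $c\sim\mathcal N(0,I_d)$. Put
$$\phi_i(c)=\gamma'(x_i\cdot u_0(c))-\mathbb E_c\gamma'(x_i\cdot u_0),\qquad a_i=\frac{Ny_i}{\sigma|x_i|^2\,\mathbb E_c\phi_i^2}.$$
The variance of $x_i\cdot u_0$ tends to $\tau^2$ uniformly in $i$, and $\gamma'$ is not constant. Hence $|a_i|\le L$ for large $d$. Define
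$$\xi^\star=(0,\dot u),\qquad\dot u(c)=\frac1N\sum_ja_j\phi_j(c)\,x_j,\qquad\zeta_i(c)=x_i\cdot\dot u(c).$$
Then $|\dot u(c)|\le L$ for all $c$. For $M=\infty$,
$$(J_0\xi^\star)_i=y_i+\frac\sigma N\sum_{j\ne i}a_j\,(x_i\cdot x_j)\,\mathbb E_c[\phi_i\phi_j].$$
Each $\phi_i$ is an even, centered function of $x_i\cdot c$, so its Hermite expansion starts at degree two. Thus $|\mathbb E_c\phi_i\phi_j|\le Cd^{-0.8}$ for $i\neq j$, and the last term above is $O(d^{-0.2})$.

The function $\zeta_i$ is centered, and
$$|\nabla_c\zeta_i|=\frac{\tau}{N\sqrt d}\,\big|X^\top\big(a\odot\gamma''(Xu_0)\odot Xx_i\big)\big|\le L .$$
So $\mathbb E_c\exp(\zeta_i^2/L)\le2$ after enlarging $L$. For finite $M$, this has two consequences. First, $J_0\xi^\star$ differs from its infinite-width value by at most $L/M$ in expected squared norm. Second,
$$\mathbb P\Big(\int\zeta_i^2\,d\mu>3L\Big)\le(2e^{-3})^M\le d^{-2}.$$
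In all cases, $\|J_0\xi^\star-y\|=o(1)$, and w.h.p. $\max_i\int\zeta_i^2d\mu\le3L$. By Cauchy-Schwarz,
$$\big((J_w-J_0)\xi^\star\big)_i^2\le3L\int\big(v\gamma'(x_i\cdot u)-\sigma\gamma'(x_i\cdot u_0)\big)^2d\mu .$$
Averaging over $i$ and using (6) completes the proof. ∎

*Proof of Proposition 1.* Let $\varepsilon\le1$ and $\Pi_k=\varepsilon(A_k+\varepsilon)^{-1}$, so that $0\preceq\Pi_k\preceq I$. The ridge regression identity reads
$$\langle a,\Pi_ka\rangle=\min_\xi\big(\|J_k\xi-a\|^2+\varepsilon\|\xi\|^2\big).\tag{8}$$
Set
$$e_k=F_k-s_ky,\qquad V_k=\|e_k\|^2+\varepsilon\|v_k\|^2,\qquad\pi_k=\langle y,\Pi_ky\rangle .$$

**One-step inequality.** We have $s_{k+1}-s_k=\lambda(1-s_k)$ and $r_k=(1-s_k)y-e_k$. By Lemma 1 and (1), up to errors bounded by $D\lambda^2$,
$$\|e_{k+1}\|^2-\|e_k\|^2=-2\lambda\langle e_k,e_k+\Pi_kr_k\rangle,\qquad\varepsilon\|v_{k+1}\|^2-\varepsilon\|v_k\|^2=2\lambda\langle F_k,\Pi_kr_k\rangle .$$
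The two right-hand sides add up to
$$2\lambda\big(s_k(1-s_k)\pi_k-\|e_k\|^2-s_k\langle\Pi_ky,e_k\rangle\big).$$
Completing the square and using $\|\Pi_ky\|^2\le\pi_k$ gives
$$V_{k+1}\le V_k+\lambda\big(2s_k(1-s_k)+\tfrac12s_k^2\big)\pi_k+D\lambda^2.\tag{9}$$

**Initial period.** Let $\Delta_k=\|w_k-w_0\|$. Lemma 2 and (8) give, w.h.p.,
$$\sqrt{\pi_k}\le L(\Delta_k+\sqrt\varepsilon).$$
Taking $\xi=(v_k,0)$ in (8) gives $\langle F_k,\Pi_kF_k\rangle\le\varepsilon\|v_k\|^2$. Therefore, after enlarging $L$,
$$\frac{\|w_{k+1}-w_k\|}\lambda\le\sqrt{\frac{\langle r_k,\Pi_kr_k\rangle}\varepsilon}\le\sqrt{\frac{\pi_k}\varepsilon}+\|v_k\|\le\frac{L(\Delta_k+\sqrt\varepsilon)}{\sqrt\varepsilon}.$$
Fix this value of $L$. By induction, $\Delta_k+\sqrt\varepsilon\le\sqrt\varepsilon\exp(L\lambda k/\sqrt\varepsilon)$. Choose
$$t_0=\frac{\sqrt\varepsilon\log(1/\varepsilon)}{4L}.$$
For small $\varepsilon$ and $\lambda\le t_0/2$, we have $t_0\le1$ and $s_{k_0}\ge1-e^{-t_0/2}\ge t_0/4$.

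For $k\le k_0$, we obtain $\Delta_k\le\varepsilon^{1/4}$ and $\pi_k\le L^2\sqrt\varepsilon$. Also $V_0\le2\varepsilon\sigma^2$ w.h.p. Summing (9) with $s_k\le\lambda k$ shows that, for $k\le k_0$,
$$\frac{V_k}{s_{k_0}^2}\le\frac{512L^2\sigma^2}{\log^2(1/\varepsilon)}+16L^2\sqrt\varepsilon+\frac{D\lambda}{t_0^2}.\tag{10}$$

**Later iterations.** For $k\ge k_0$, let $W_k=V_k/s_k^2$. Taking $\xi=(v_k/s_k,0)$ in (8) gives $\pi_k\le W_k$. Since $s_{k+1}^2\ge s_k^2+2\lambda s_k(1-s_k)$, inequality (9) yields
$$W_{k+1}\le(1+\lambda/2)W_k+D\lambda^2/t_0^2 .$$
Hence $W_k\le e^{T/2}(W_{k_0}+D\lambda/t_0^2)$. Taking first $\varepsilon$ and then $\lambda$ small makes both this bound and (10) at most $\eta^2$, and ensures $\varepsilon^{1/4}\le\eta$. ∎

### B.3 The overlap gap: proof of Proposition 2

Define
$$\ell(u)=\mathbb E[\gamma(u\cdot x)z],\qquad\chi(u)=\mathbb E[\gamma(u\cdot x)\psi],$$
and let $\hat\ell(u)$ and $\hat\chi(u)$ be their empirical versions.

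**Lemma 3.** *There is $C_1\ge1$, depending only on $\gamma$ and $g$, such that for all $u$,*
$$|\ell(u)|\ge\kappa\omega/C_1,\qquad|\chi(u)|\le C_1\kappa^2\omega^3.\tag{11}$$
*Moreover, w.h.p., for all $u$,*
$$|\hat\ell(u)-\ell(u)|+|\hat\chi(u)-\chi(u)|\le C_1\kappa\delta.\tag{12}$$

*Proof.* **Population bounds.** Expand $\gamma(|u|\xi)=\sum_{j\text{ odd}}\alpha_jh_j(\xi)$. For a unit vector $e\in\mathbb R^p$ along $\Theta^\top u$,
$$\mathbb E[\gamma(u\cdot x)\mid z]=\sum_j\alpha_j\omega^jh_j(e\cdot z).$$
Thus $|\ell|=\alpha_1\omega$. The coefficient $\alpha_1=\mathbb E[\xi\gamma(|u|\xi)]$ is positive and non-decreasing in $|u|>0$, and $\alpha_1/|u|\to\gamma'(0)$ as $|u|\to0$. So $\alpha_1\ge\kappa/C$.

Since $\psi$ is orthogonal to linear functions,
$$|\chi|\le\omega^3\Big(R_{\rm lin}\sum_{j\ge3}\alpha_j^2\Big)^{1/2}.$$
The sum is at most $1$. It is also at most $\mathbb E(\gamma(|u|\xi)-\gamma'(0)|u|\xi)^2\le C|u|^4$. This proves (11).

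**Deviations away from zero.** Let $\phi$ be $\psi$ or a coordinate of $z$. Put
$$\mathcal D(u)=(P_N-P)(\gamma(u\cdot x)\phi),\qquad S_r=\sup_{|u|\le r}|\mathcal D(u)|.$$
Symmetrization and contraction give $\mathbb ES_r\le Cr\sqrt{\mathbb E[\phi^2|x|^2]/N}\le Cr\delta$. The VC bound and (7) give $\mathbb ES_\infty\le C\delta$. All these suprema have variance $O(1/N)$.

Hence, for any fixed $r_0=2^{-j_0}$, w.h.p. $S_r\le C\min(1,r)\delta$ for $r\in\{r_0,2r_0,\dots,1,\infty\}$. It follows that $|\mathcal D(u)|\le C\kappa\delta$ for all $|u|\ge r_0$, with $C$ independent of $r_0$.

**Deviations near zero.** Write $\mathcal D(u)=\Lambda\cdot u+\mathcal D_1(u)$, where $\Lambda=\gamma'(0)(P_N-P)(\phi x)$. Since $|\gamma(t)-\gamma'(0)t|\le C\min(t^2,|t|)$, for any $B>0$ we have, on the event (6),
$$|\mathcal D_1(u)|\le CB|u|^2+C|u|\big((P_N+P)(\phi^21_{|\phi|>B})\big)^{1/2}.$$
Choose $B$ large and then $r_0$ small, so that w.h.p. $|\mathcal D_1(u)|\le\delta|u|$ for all $|u|\le r_0$. The bound already proved on the sphere $|u|=r_0$ then gives $|\Lambda|\le C\delta$. Hence $|\mathcal D(u)|\le C\delta|u|$ inside that sphere too. ∎

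*Proof of Proposition 2.* Insert (11) and (12) into $|\hat\chi|\ge\theta|\hat\ell|$ and divide by $\kappa$. This gives
$$\theta\omega\le C_1^2(\kappa\omega^3+2\delta).$$
If $C_1^2\kappa\omega^2\le\theta/2$, then $\omega\le4C_1^2\delta/\theta$. So $C_0=4C_1^2$ works. ∎

### B.4 Self-averaging of the neurons: proof of Proposition 3

We approximate the iterates by Lipschitz functions of the Gaussian variables $(X,c)$. The fields below take values in $\mathbb R$, in $(\mathbb R^d,|\cdot|)$ or in the sample space $(\mathbb R^N,\|\cdot\|)$.

A sequence of deterministic maps $\Psi(X,c)$, indexed by $d$, is *tame* if the following hold for some $B$ independent of $d$:

- its norm is at most $B$;
- it is $B/\sqrt d$-Lipschitz for the Euclidean norm on the entries of $(X,c)$;
- permuting the rows of $X$ permutes its entries in the same way if it takes values in the sample space, and leaves it unchanged otherwise.

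A random field $c\mapsto Z(c)$ is *regular* if, for every $\eta>0$, some tame $\Psi$ satisfies
$$\limsup_{d\to\infty}\ \mathbb E\min\big(1,\|Z-\Psi(X,\cdot)\|_{L^2(\mu)}\big)\le\eta .$$
Regular fields form a vector space that is closed under approximation in this sense. Changing a field on an event of vanishing probability does not affect regularity. We will repeatedly use that $\mathbb E\int h(X,c)\,d\mu(c)=\mathbb Eh(X,c)$, where on the right $c$ is Gaussian and independent of $X$.

**Lemma 4.** *The following operations preserve regularity.*

*(a) Applying to a scalar or $\mathbb R^d$-valued field a deterministic real function that vanishes at $0$ and is Lipschitz uniformly in $d$. Applying a fixed Lipschitz function entrywise in the sample space.*

*(b) The maps $Z\mapsto XZ$, $Z\mapsto X^\top Z/N$ and $Z\mapsto\int Z\,d\mu$.*

*(c) Multiplying a field by a scalar field, or taking the inner product of two fields, provided one factor has norm w.h.p. bounded by a constant, uniformly in $c$.*

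*(d) The product $Z_1\odot Z_2$ in the sample space, provided all entries of $Z_1$ are bounded by a constant.*

*Moreover, if $Z$ is a regular scalar field, there are deterministic numbers $n_d$ with $\|Z-n_d\|_{L^2(\mu)}=o(1)$.*

*Proof.* Part (a) is immediate.

For (b), let $\bar X$ be the Frobenius projection of $X$ onto the convex set $\{\|X\|_{op}\le3\sqrt N\}$. The projection is $1$-Lipschitz and commutes with row permutations, and $\bar X=X$ w.h.p. Since $N\ge d$, the maps $\bar X\Psi$ and $\bar X^\top\Psi/N$ are tame whenever $\Psi$ is. The map $\mathbb E_c\Psi$ is also tame, and its mean squared distance to $\int\Psi\,d\mu$ is at most $B^2/M\to0$.

For (c), the corresponding products of tame maps are tame. Suppose that $Z_1$ is the bounded factor and write
$$Z_1Z_2-\Psi_1\Psi_2=Z_1(Z_2-\Psi_2)+(Z_1-\Psi_1)\Psi_2.\tag{13}$$
Choose $\Psi_2$ to make the first term small, and then $\Psi_1$ to make the second term small.

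For (d), let $\Psi$ be a tame approximation of $Z_2$. Each entry of $\Psi$ is $B\sqrt{N/d}$-Lipschitz. By permutation symmetry, all entries have the same mean, whose absolute value is at most $B$. Gaussian concentration therefore bounds their fourth moments uniformly in $d$. Clipping the entries at level $K$ then changes $\Psi$ by $O(K^{-2})$ in expected squared norm.

So $Z_2$ has arbitrarily good tame approximations $\Psi_2$ with bounded entries. The same is true of $Z_1$, by clipping. Entrywise products of such maps are tame, and (13) applies again.

Finally, a tame scalar map has variance at most $B^2/d$. Hence $\inf_{n\in\mathbb R}\mathbb E\min(1,\|Z-n\|_{L^2(\mu)})\to0$ for every regular scalar field. ∎

**Lemma 5.** *For any spectral method and any fixed $k$, the fields $v_k$ and $u_k$ are regular. Each of the fields*
$$|u_k|,\quad|\Theta^\top u_k|,\quad\ell(u_k),\quad\chi(u_k),\quad v_k\hat\ell(u_k),\quad v_k\hat\chi(u_k)\tag{14}$$
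*is within $o(1)$ of its $\mu$-average in $L^2(\mu)$.*

*Proof.* The field $v_0$ is constant. The field $u_0$ is approximated by its projection onto the ball of radius $2\tau$, which is tame. The sample vectors of $g$, of $\psi$ and of the coordinates of $z$ become tame when computed from $\bar X$.

Suppose that $v_k$ and $u_k$ are regular. By Lemma 1, $v_k$ is uniformly bounded. Lemma 4 and (1) then show that $r_k$ is regular, and that $J_k$ and $J_k^*$ preserve regularity. So every polynomial in $A_k$, applied to $r_k$, is regular.

Since $\|A_k\|_{op}\le D$ w.h.p., uniform polynomial approximation of $q_k$ on $[0,D]$ shows that $q_k(A_k)r_k$ is regular. Hence $v_{k+1}$ and $u_{k+1}$ are regular. Each coordinate of the fields (14) is then a regular scalar field, and the last assertion of Lemma 4 applies. ∎

The number of iterations does not depend on $d$. By Markov's inequality, there is thus a sequence $\eta_d\to0$ with the following property. Let $\mathcal T$ be the set of $c$ at which all fields (14), for all $k\le T/\lambda$, are within $\eta_d$ of their averages. Then $\mu(\mathcal T)\ge1-\eta_d$ w.h.p. We call these neurons *typical*. Uniformly over them,
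$$v_k\hat\ell(u_k)=\langle F_k,z\rangle+o(1),\qquad v_k\hat\chi(u_k)=\langle F_k,\psi\rangle+o(1).\tag{15}$$

*Proof of Proposition 3.* Suppose that $F_k$ is $(\theta,\nu)$-nonlinear. By (15), every typical neuron satisfies
$$|v_k|\,|\hat\chi(u_k)|\ge\theta\,|v_k|\,|\hat\ell(u_k)|+\nu/2 .$$
Since $|v_k|\le D$ and $|\hat\chi(u)|\le C|u|$, we get $|u_k|\ge\nu/D$. Proposition 2 then places the neuron in one of the two phases.

The condition on $\theta$ implies that $\omega\ge2C_0\delta/\theta$ in the high phase. The phases are therefore separated by at least $C_0\delta/\theta$. On the other hand,
$$|\omega(u_{k+1})-\omega(u_k)|\le\frac{2|u_{k+1}-u_k|}{|u_k|}\le\frac{D\lambda}\nu .$$
For small $\lambda$, one step cannot change the phase. ∎

### B.5 Failure of Gauss-Newton: proof of Theorem 1

Set
$$\eta_0=\frac{\sqrt{R_{\rm lin}}}4,\qquad\theta_0=\min\Big(1,\frac{R_{\rm lin}}{3(|\beta|+\sqrt{R_{\rm lin}})}\Big).$$
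By the law of large numbers and Cauchy-Schwarz, w.h.p. every $F\in\mathbb R^N$ and $s>0$ with $\|F-sy\|\le\eta_0s$ satisfy
$$\langle F,\psi\rangle\ge\tfrac23sR_{\rm lin},\qquad|\langle F,z\rangle|\le s\big(|\beta|+\sqrt{R_{\rm lin}}\big).\tag{16}$$
Such an $F$ is $(\theta_0,sR_{\rm lin}/3)$-nonlinear. Define $\delta_0$ by $4C_0^3\delta_0^2=\theta_0^3$.

**Training error.** Let $\eta_1=\min(\eta,\eta_0)$. Choose $T_1\ge1$ with $\|g\|_\infty e^{1-T_1}\le\eta_1/4$, and put $k_1=\lfloor T_1/\lambda\rfloor$. We may assume $T\ge T_1$. Apply Proposition 1 with horizon $T_1$ and accuracy $\min(\eta_1,\tau\delta)/4$. This determines $\varepsilon_0$, independently of $T$.

We obtain (3) for $k\le k_1$, as well as $\|F_{k_1}-y\|\le\eta_1/2$. By Lemma 1(c), for small $\lambda$ we have $\|F_k-y\|\le\eta_1$ for $k_1\le k\le T/\lambda$, whichever spectral method is used there. This proves (3). The rest of the proof uses nothing else about the method after $k_1$, so item 3 will follow as well.

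**Alignment.** For $k\le k_0$, we have $\|w_k-w_0\|\le\tau\delta/4$. By (14), typical neurons then satisfy
$$|\Theta^\top u_k|\le\tau\delta/4+o(1),\qquad|u_k|\ge3\tau/4-o(1).$$
Thus $\omega(u_k)\le\delta$, and they are in the low phase for $\theta=\theta_0$.

For $k_0\le k\le T/\lambda$, apply (16) with $s=s_k$ before $k_1$ and with $s=1$ from $k_1$ on. It shows that $F_k$ is $(\theta_0,t_0R_{\rm lin}/12)$-nonlinear. The margin does not depend on $\lambda$, so Proposition 3 applies for small $\lambda$. It gives $\omega(u_k)\le C_0\delta/\theta_0$ for all typical neurons and all $k\le T/\lambda$. This proves (4).

For $k\ge k_1$, Lemma 3 now gives $|\hat\chi(u_k)|\le C\delta$ for typical neurons. By (15) and (16), $|v_k\hat\chi(u_k)|\ge R_{\rm lin}/2$. This proves item 2.

**Test error.** Let $\tilde f$ be the network $(\tilde v,u_k)$ with $\|\tilde v\|\le B$, and let $\tilde R$ be its test error. By Lemma 1, this includes $\tilde v=v_k$ for a suitable $B$. Let $u$ be the hidden weight of any typical neuron. Lemma 5 and Cauchy-Schwarz give, uniformly in $\tilde v$,
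$$\mathbb E[\tilde fz]=\ell(u)\int\tilde v\,d\mu+o(1),\qquad\mathbb E[\tilde f\psi]=\chi(u)\int\tilde v\,d\mu+o(1).$$
By (11), $|\chi(u)|\le C_1^2\omega(u)^2|\ell(u)|$. Hence
$$|\mathbb E[\tilde f\psi]|\le C\delta^2\,|\mathbb E[\tilde fz]|+o(1).$$
If $\tilde R\ge R_{\rm lin}$, there is nothing to prove. Otherwise $|\mathbb E[\tilde fz]|\le|\beta|+\sqrt{R_{\rm lin}}$, and w.h.p.
$$\frac{\tilde R+R_{\rm lin}}2\ge\mathbb E[(f^\star-\tilde f)\psi]\ge R_{\rm lin}-C\delta^2 .$$
This proves (5) and item 1. ∎

### B.6 Success of gradient descent: proof of Theorem 2

Let $\xi$ be a standard Gaussian variable independent of $z$. For $(a,m,\rho)\in\mathbb R^3$, define
$$\varrho(z)=g(z)-a\,\mathbb E_\xi\gamma(mz+\rho\xi),\qquad U(a,m,\rho)=\mathbb E[\varrho^2].$$
Let $(a_t,m_t,\rho_t)$ be the gradient flow of $U/2$ started from $(\sigma,0,\tau)$. It exists for all time, since $\nabla U$ is locally Lipschitz and $U\ge0$.

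**Lemma 6.** *If $\tau=0$, or if $\gamma(t)=\operatorname{erf}(t/\sqrt2)$, then $U(a_t,m_t,\rho_t)\to0$.*

*Proof.* **Reduction to two variables.** If $\tau=0$, then $\rho_t=0$ for all $t$ because $U$ is even in $\rho$, and we set $b=m$. In the erf case with $\tau>0$, set $b=m/\sqrt{1+\rho^2}$. In both cases, $\varrho=g-a\gamma(bz)$.

In the erf case, $(m,\rho)$ moves parallel to $\nabla b$, so $m^2+\rho^2+2\log\rho$ is conserved. The half $m\ge0$ of this level curve is parameterized by $b\in[0,\infty)$. On it, $K=|\nabla b|^2$ is a continuous function of $b$ with $0<K(b)\le1+b^2$. When $\tau=0$, put $K=1$.

Initially $\dot b>0$. So from any positive time on, $U$ is bounded by a constant strictly less than $\mathbb Eg^2$. It follows that $a\,\mathbb E[g\gamma(bz)]$ is bounded below by a positive constant. Hence $a$ and $b$ stay positive, and both $a$ and $ab$ stay away from zero. Also $a\|\gamma(bz)\|_{L^2}\le2\|g\|_{L^2}$, so $a\le2a_\star$ whenever $b\ge b_\star$. The flow reads
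$$\dot a=I_0,\qquad\dot b=K(b)\,aI_1/b,\qquad I_0=\mathbb E[\varrho\,\gamma(bz)],\quad I_1=\mathbb E[\varrho\,\gamma(bz)H(b|z|)].$$

**A sign property.** Consider the law of $|z|$ reweighted by $\gamma(bz)^2$, and let $\bar H(b)\in(0,1)$ be the mean of $H(b|z|)$ under it. Then $I_1-\bar HI_0$ is a positive multiple of the covariance of $g(z)/\gamma(bz)$ and $H(b|z|)$.

For $z>0$, the logarithmic derivative of $g(z)/\gamma(bz)$ is $(H(b_\star z)-H(bz))/z$. This ratio is therefore strictly decreasing if $b<b_\star$, and strictly increasing if $b>b_\star$. Since $H$ is strictly decreasing,
$$\operatorname{sign}(I_1-\bar HI_0)=\operatorname{sign}(b_\star-b).$$
In particular, $(a_\star,b_\star)$ is the only stationary point with $a,b>0$.

**Boundedness.** Let
$$\Gamma(b)=\int_{b_\star}^b\frac{s\,ds}{K(s)\bar H(s)},\qquad W=\frac{a^2}2-\Gamma(b).$$
Then $\dot W=-a(I_1-\bar HI_0)/\bar H$ has the sign of $b-b_\star$. Thus $W$ increases only where $W\le2a_\star^2$, and decreases only where $W\ge0$. So $W$ is bounded.

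For $b\le b_\star$ we have $a^2/2\le W$, so $a$ is bounded throughout. Since $\Gamma(b)\to\infty$ as $b\to\infty$, $b$ is bounded too. From any positive time on, the trajectory lies in a compact subset of the open quadrant. Its limit points are stationary, so it converges to $(a_\star,b_\star)$. ∎

*Proof of Theorem 2.* Let $\eta_2=\min(\eta,\eta_0^2)/4$. By Lemma 6, and by continuous dependence on $\tau$ for general $\gamma$, there is a time $T_2$ at which $U\le\eta_2$. As $\eta_2<\mathbb Eg^2$, we have $m_{T_2}\ne0$.

**Comparison with the ODE.** Put
$$\tilde w_t(c)=\big(a_t,\ m_t\Theta+\rho_tc/\sqrt d\big),\qquad G(w)=J_w^*(y-F_w).$$
In this step, $D$ refers to the horizon $T_2$ and to $Q=1$. On the set $\{\sup_c|v|\le D\}$ the residual has bounded entries. So, by (1) and (6), both $G$ and $w\mapsto F_w$ are $D$-Lipschitz there. We claim that for each fixed $t\le T_2$, w.h.p.
$$\|G(\tilde w_t)-\partial_t\tilde w_t\|\le D\delta.\tag{17}$$

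By (6), and since $M\to\infty$, the residual $y-F_{\tilde w_t}$ is within $o(1)$ of the sample vector of $\varrho$. Substitute this vector into $G$. For fixed $c$, the result is an average of the $N$ i.i.d. vectors
$$\varrho(z_i)\big(\gamma(\tilde u\cdot x_i),\ a_t\gamma'(\tilde u\cdot x_i)\,x_i\big),$$
where $\tilde u$ is the hidden weight of $\tilde w_t(c)$. The total variance of this average is at most $Dd/N\le D\delta^2$.

To compute its mean, write $\tilde u=m'\Theta+\rho'e$, where $e$ is the normalized projection of $c$ onto $\Theta^\perp$. The mean is
$$\big(\mathbb E[\varrho\gamma],\ a_t\mathbb E[\varrho\gamma'z]\,\Theta+a_t\mathbb E[\varrho\gamma'\xi]\,e\big),$$
with $\gamma$ and $\gamma'$ evaluated at $m'z+\rho'\xi$. In mean square over $c$, we have $(m',\rho')\to(m_t,\rho_t)$ and $e-c/\sqrt d\to0$. So the mean equals $\partial_t\tilde w_t+o(1)$.

Up to $o(1)$, the left side of (17) is thus a variable with second moment at most $D\delta^2$. By Lemma 4, it is also within $o(1)$ of a deterministic number. This proves (17).

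Apply (17) at the finitely many times $\lambda k\le T_2$. The discrete Grönwall inequality gives, for $k_2=\lfloor T_2/\lambda\rfloor$,
$$\|w_{k_2}-\tilde w_{T_2}\|\le D(\delta+\lambda).$$
Moreover, $\mathcal L(\tilde w_{T_2})\le\eta_2+o(1)$. For small $\delta$ and $\lambda$, it follows that $\mathcal L(w_{k_2})\le\frac32\eta_2$ w.h.p. By (14), typical neurons also satisfy
$$\omega(u_{k_2})\ge\frac{|m_{T_2}|}{2(m_{T_2}^2+\rho_{T_2}^2)^{1/2}}>\frac{C_0\delta}{\theta_0}.$$

**Staying above the gap.** Continue with any spectral method of bound $Q$. For small $\lambda$, Lemma 1(c) gives $\mathcal L(w_k)\le2\eta_2\le\eta_0^2$ for $k_2\le k\le T/\lambda$. So (16) holds with $s=1$, and Proposition 3 keeps typical neurons in the high phase.

For small $\delta$, Lemma 3 then gives $|\hat\ell(u_k)|\ge1/C$ for these neurons. By (15) and (16), they satisfy $|v_k|\le C$. The other neurons have mass $o(1)$ and bounded output weights, so $\int|v_k|\,d\mu\le C$ w.h.p.

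The function $(f_{w_k}-f^\star)^2$ is therefore a signed mixture of products $\gamma(u\cdot x)\gamma(u'\cdot x)$, with total weight at most $C$. By (7), the VC bound and Efron-Stein, w.h.p. the empirical and population means of all these products differ by at most $C\delta$. Hence
$$\mathcal R(w_k)\le2\eta_2+C\delta\le\eta$$
for small $\delta$. None of the restrictions on $\delta$ involves $T$ or $Q$, so they define the required $\delta_1$. ∎
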